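# EXACT CONE THRESHOLDS FOR HOMOTOPY PERTURBATION ITERATIONS WITH FROZEN AND UPDATED DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dixit showed that a homotopy perturbation iteration with the derivative frozen at the initial guess is a regularization method if, on a ball, $\|F'\|\le 1/2$ and a frozen tangential cone condition holds with constant $\eta<3/8$. We determine how far this result extends. For order $N$ and scaling $\|F'\|\le L\le1$ we find an explicit threshold $\eta_N(L)$. Regularization is guaranteed for initial errors up to a fixed fraction of the radius of the ball if and only if $\eta<\eta_N(L)$ and the discrepancy parameter exceeds $(1-\eta^2)^{-1/2}$. For $L=1/2$, all $\eta<1$ are admissible exactly when $N\le4$.

We then show that updating the derivative can destroy convergence under the same cone condition. If $F'$ is Lipschitz and the initial error is small in terms of its Lipschitz constant, the frozen iteration of any order converges for all $\eta<1$, and the updated one for $\eta<1/\sqrt2$. For each $\eta\in(1/\sqrt2,1)$ we construct such an operator on which, with exact data and arbitrarily small initial error, the error of the updated iteration of every order grows at least like $n^{1/2-o(1)}$.

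**MSC.** 65J15, 65J20, 65J22, 47J06.

**Keywords.** Nonlinear ill-posed problems, homotopy perturbation method, frozen derivative, tangential cone condition, discrepancy principle, counterexamples.

## 1. INTRODUCTION

Many inverse problems take the form of an operator equation
$$F(x)=y,\tag{1}$$
where $F:D(F)\subseteq X\to Y$ acts between real Hilbert spaces and the solution does not depend continuously on $y$. Regularization is needed because the available data $y^\delta$ only satisfy
$$\|y^\delta-y\|\le\delta.\tag{2}$$

Cao, Han and Wang [2] derived iterative methods for (1) by homotopy perturbation. For an integer $N\ge1$ put
$$p(\lambda)=\sum_{j=0}^{N-1}(1-\lambda)^j,\qquad q(\lambda)=\lambda p(\lambda)=1-(1-\lambda)^N.\tag{3}$$
The *classical* iteration of order $N$ starts from a guess $x_0$ and reads
$$x_{n+1}^\delta=x_n^\delta-p(T_n^*T_n)T_n^*\big(F(x_n^\delta)-y^\delta\big),\qquad T_n=F'(x_n^\delta).\tag{4}$$
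It is stopped at the first index $n_\delta$ for which
$$\|F(x^\delta_{n_\delta})-y^\delta\|\le\tau\delta.\tag{5}$$
For $N=1$ this is the Landweber iteration. Hanke, Neubauer and Scherzer [7] analysed it under the tangential cone condition
$$\|F(x)-F(x')-F'(x)(x-x')\|\le\eta\|F(x)-F(x')\|\tag{6}$$
with $\eta<1/2$, and Cao and Han [1] treated $N=2$. For $N=1$, Hanke [6] lowered the admissible value of $\tau$, and Kindermann [10] admitted all $\eta<1$ in (6) for Lipschitz gradients and short steps.

Simplified methods evaluate the derivative only once (cf. [8], [9], [12]). Dixit [4] proposed the case $N=2$ of the *simplified* iteration
$$x_{n+1}^\delta=x_n^\delta-p(A^*A)A^*\big(F(x_n^\delta)-y^\delta\big),\qquad A=F'(x_0).\tag{7}$$
The hypotheses in [4] are $\|F'(x)\|\le1/2$ and the frozen cone condition
$$\|F(x)-F(x')-A(x-x')\|\le\eta\|F(x)-F(x')\|\tag{8}$$
on a ball of radius $\rho$ about $x_0$. Although Theorem 3 of [4] is stated for $\eta<1$, the proofs there rest on a monotonicity estimate that needs $\eta<3/8$ and $\tau>8(1+\eta)/(3-8\eta)$. For $N=1$, (7) is a modified Landweber method in the sense of [13] and [3]. That theory also uses monotonicity, and its admissible step length tends to zero as $\eta\to1$.

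In this paper we find the exact range of validity of (7). For the scaling $\|F'\|\le L\le1$, define $\eta_N=\eta_N(L)>0$ by
$$\eta_N^2=\min_{0\le\lambda\le1}\left[1-q(\lambda)+\max\left\{\frac{\lambda}{L^2},\frac{q(\lambda)^2}{4}\right\}\right].\tag{9}$$
Section 2 shows that (7), stopped by (5), is a regularization method if
$$\eta<\eta_N(L)\qquad\text{and}\qquad\tau>(1-\eta^2)^{-1/2},\tag{10}$$
provided the initial error is less than $\rho/K$, with $K$ independent of $F$. Section 3 shows that this statement fails whenever either inequality fails, including the cases of equality. For the method of [4], the bound $3/8$ is thus replaced by $1$.

Section 4 asks whether such results carry over to (4). The experiments in [4] favour (7) over (4), and we prove a separation between them. Under (8), with a Lipschitz derivative and a sufficiently small initial error, (7) converges for all $\eta<1$ and (4) converges for $\eta<1/\sqrt2$. For every $\eta\in(1/\sqrt2,1)$, the iterates of (4) can tend to infinity. We have not found the threshold (9) or this separation in the literature.

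The Lyapunov function and the averaging argument in Section 2 follow the multiplier method of absolute stability theory [14], which was applied to optimization algorithms in [11]. Gannot [5] used that method to show that linear examples are extremal for inexact gradient descent on strongly convex functions. Here there is no strong convexity, and the multipliers must work on a spectrum that accumulates at zero. A concavity property of the polynomials (3) makes this possible.

## 2. CONVERGENCE ANALYSIS OF THE SIMPLIFIED METHOD

Let $0<L\le1$, $0<\eta<1$ and $0<\rho\le\infty$. We write $\mathcal B_\rho$ for the open ball of radius $\rho$ about $x_0$, and $s=\sqrt{1-\eta^2}$.

**ASSUMPTION 1.**

(i) $F$ is Fréchet differentiable on $\mathcal B_\rho$, and (1) has a solution there.

(ii) $\|F'(x)\|\le L$ for $x\in\mathcal B_\rho$.

(iii) Condition (8) holds for $x,x'\in\mathcal B_\rho$.

On $Y\times Y$ we introduce the quadratic form
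$$\begin{aligned}Q(a,u)&=\eta^2\|u\|^2-\|u-a\|^2=2\langle a,u\rangle-\|a\|^2-s^2\|u\|^2\\&=s^{-2}\big(\eta^2\|a\|^2-\|s^2u-a\|^2\big).\end{aligned}\tag{11}$$
Condition (8) says that $Q(a,u)\ge0$ for $a=A(x-x')$ and $u=F(x)-F(x')$. It implies
$$(1-\eta)\|u\|\le\|a\|\le2\|u\|.\tag{12}$$
Hence exactly one solution $x^\dagger\in\mathcal B_\rho$ satisfies $x^\dagger-x_0\perp\ker A$, and we fix this solution. By the last expression in (11), condition (8) is equivalent to
$$\|s^2F'(x)h-Ah\|\le\eta\|Ah\|,\qquad x\in\mathcal B_\rho,\ h\in X.\tag{13}$$
One direction follows by differentiation. The other follows from the mean value inequality for $s^2F-A$ along a segment.

We put
$$P=p(A^*A),\qquad B=APA^*=q(AA^*),\qquad \|z\|_P^2=\langle P^{-1}z,z\rangle.$$
Since $1\le p\le N$ and $0\le q\le1$ on $[0,1]$, we have
$$0\le B\le I,\qquad \|PA^*\|\le\sqrt N,\qquad \|Az\|\le\|z\|_P\le\|z\|\le\sqrt N\|z\|_P.$$

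Note that $\eta_N=1$ if and only if $NL^2\le1$. Indeed, the bracket in (9) equals $1$ at $\lambda=0$. If $NL^2\le1$, it is never smaller, because $q\le N\lambda$. If $NL^2>1$, it is smaller for small $\lambda>0$.

**LEMMA 1.** *There exist $\vartheta\in[0,1]$ and $c\in(0,1]$ such that, on $[0,1]$,*
$$f:=1-q+\vartheta\,(2cq-c^2L^2pq)+(1-\vartheta)\frac{q^2}{4}\ \ge\ \eta_N^2.\tag{14}$$

*Proof.* If $NL^2\le1$, take $\vartheta=c=1$. Then $f=1+q(1-L^2p)\ge1$.

Let $NL^2>1$, and use $\mu=q(\lambda)\in[0,1]$ as the variable. The function
$$pq=\sum_{j=0}^{N-1}\mu(1-\mu)^{j/N}$$
is concave in $\mu$, since each summand has a nonpositive second derivative. The bracket in (9) is $\max\{f_1,f_2\}$, where
$$f_1=1-\mu+\lambda/L^2,\qquad f_2=(1-\mu/2)^2.$$
Let $\mu_*=q(\lambda_*)$ be a minimizer. As $\eta_N<1$, we have $\lambda_*<L^2\mu_*$, and hence $0<\mu_*<1$. Put $c=1/(L^2p(\lambda_*))\in(0,1)$.

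If only one of $f_1,f_2$ attains the maximum at $\mu_*$, its derivative vanishes there. If both do, their derivatives cannot have the same strict sign. In either case some convex combination $\vartheta f_1+(1-\vartheta)f_2$ has value $\eta_N^2$ and derivative zero at $\mu_*$.

The function $\tilde f_1=1-\mu+2c\mu-c^2L^2pq$ is convex in $\mu$, and
$$f_1-\tilde f_1=\frac{\mu}{L^2p}\,(1-cL^2p)^2$$
vanishes together with its derivative at $\mu_*$. Thus the convex function $f=\vartheta\tilde f_1+(1-\vartheta)f_2$ also has value $\eta_N^2$ and derivative zero there. This proves (14). □

With these constants, define
$$V(z,u)=\|z\|_P^2+2\vartheta c\langle Az,u\rangle-\frac{1+\vartheta}{2}\|Az\|^2,\qquad z\in X,\ u\in Y.$$

**LEMMA 2.** *We have $V(z,u)\ge\vartheta c\,Q(Az,u)$. If $z^+=z-PA^*u$ and $u^+\in Y$ is arbitrary, then*
$$\begin{aligned}V(z^+,u^+)-V(z,u)\le{}&-(\eta_N^2-\eta^2)\|u\|^2-Q(Az,u)\\&+\vartheta c^2\big(\|u^+-u\|^2-L^2\|PA^*u\|^2\big).\end{aligned}\tag{15}$$

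*Proof.* Put $a=Az$ and $a^+=Az^+=a-Bu$. The first claim follows from $\|a\|\le\|z\|_P$ and $2\langle a,u\rangle\ge Q(a,u)$. Next,
$$\|z^+\|_P^2-\|z\|_P^2=-2\langle a,u\rangle+\langle Bu,u\rangle,\tag{16}$$
where $2\langle a,u\rangle=Q(a,u)+\|a\|^2+s^2\|u\|^2$. Also,
$$\begin{aligned}2c\big(\langle a^+,u^+\rangle-\langle a,u\rangle\big)&=2c\langle a^+,u^+-u\rangle-2c\langle Bu,u\rangle\\&\le\|a^+\|^2+c^2\|u^+-u\|^2-2c\langle Bu,u\rangle.\end{aligned}$$
Insert both relations into $V(z^+,u^+)-V(z,u)$. The multiples of $\|a\|^2$ and $\|a^+\|^2$ add up to
$$-\frac{1-\vartheta}{2}\big(\|a\|^2+\|a^+\|^2\big)\le-\frac{1-\vartheta}{4}\|Bu\|^2.$$
Since $\|PA^*u\|^2=\langle(pq)(AA^*)u,u\rangle$, the left side of (15) is at most
$$\eta^2\|u\|^2-\langle f(AA^*)u,u\rangle-Q(a,u)+\vartheta c^2\big(\|u^+-u\|^2-L^2\|PA^*u\|^2\big).$$
Lemma 1 completes the proof. □

**REMARK 3.** For exact data, take $z=x_n-x^\dagger$, $u=F(x_n)-y$ and $u^+=F(x_{n+1})-y$. Under Assumption 1 the last two terms in (15) are nonpositive, so $V$ decreases if $\eta<\eta_N$. The usual monotonicity argument, applied to (16) with $\langle a,u\rangle\ge(1-\eta)\|u\|^2$, needs $\eta<1-q(L^2)/2$.

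For noisy data we need the following estimate, which does not involve the noise level. Write $r_n=F(x_n^\delta)-y^\delta$.

**LEMMA 4.** *Let Assumption 1 hold with $\eta<\eta_N$. For each $\kappa>0$ there is $C_\kappa$, depending only on $\kappa,N,L,\eta$, with the following property. For any $y^\delta\in Y$, if the iterates $x_m^\delta,\dots,x_M^\delta$ of (7) lie in $\mathcal B_\rho$, then*
$$\sum_{n=m}^{M-1}\langle Br_n,r_n\rangle\le\kappa\sum_{n=m}^{M-1}\|r_n\|^2+C_\kappa\|r_m\|^2.\tag{17}$$

*Proof.* We keep $A$ fixed, renumber so that $m=0<M$, and omit the superscript $\delta$. Let $R^2=\sum_{n<M}\|r_n\|^2$. Let $\varepsilon\in(0,1)$, to be chosen at the end, and $\beta=1-\varepsilon$. If $\|r_0\|>\varepsilon R$, then (17) holds with $C_\kappa=\varepsilon^{-2}$. So assume $\|r_0\|\le\varepsilon R$. Constants $C$ depend only on $N,L,\eta$.

*Step 1: comparison with past averages.* Set $x_n=x_0$ and $r_n=r_0$ for $n<0$. With the weights $\pi_k=\varepsilon\beta^{k-1}$, $k\ge1$, write $\bar w_n=\sum_{k\ge1}\pi_kw_{n-k}$ for a sequence $w$. Then $\bar w_{n+1}=\varepsilon w_n+\beta\bar w_n$. Put
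$$z_n=x_n-\bar x_n,\qquad v_n=r_n-\bar r_n,\qquad \omega_n=(Ax_n,r_n).$$
By (8),
$$S_n:=\sum_k\pi_kQ(\omega_{n-k})-Q(\bar\omega_n)=\frac12\sum_{j,k}\pi_j\pi_k\,Q(\omega_{n-j}-\omega_{n-k})\ge0$$
for $n\le M+1$. Moreover, $S_0=0$ and $S_{n+1}=\beta S_n+\varepsilon\beta\,Q(Az_n,v_n)$. Summation gives
$$\sum_{n=0}^{k}Q(Az_n,v_n)\ge0,\qquad 0\le k\le M.\tag{18}$$

*Step 2: the recursion for $z_n$.* Let $u_n=v_n+\beta^nr_0$. Then $z_0=0$, $u_0=r_0$, and
$$z_{n+1}=\beta z_n-PA^*r_n,\qquad u_{n+1}=\beta u_n+r_{n+1}-r_n.$$
By induction,
$$\varepsilon z_n=PA^*(u_n-r_n),\qquad\text{and hence}\qquad z_{n+1}=z_n-PA^*u_n.\tag{19}$$

Write $[w]^2=\sum_{n=0}^M\|w_n\|^2$. Since $\|r_M\|\le(1+\sqrt N)\|r_{M-1}\|$, we have $[r]\le CR$. From $r_n-u_n=\sum_{k=1}^n\pi_kr_{n-k}$ we get $[u-r]\le[r]$. Also $[u-v]\le\varepsilon^{-1/2}\|r_0\|$, and (18) gives $[Az]\le2[v]$. Finally, (19) yields
$$\|\varepsilon z_n\|^2\le N\|\varepsilon z_n\|_P^2=N\varepsilon\langle Az_n,u_n-r_n\rangle.$$
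Together these bounds show that
$$[u]+[v]+[Az]\le CR,\qquad [u-v]+[\varepsilon z]\le C\sqrt\varepsilon\,R.\tag{20}$$

*Step 3: summation.* Apply Lemma 2 to $(z_n,u_n)$ and sum. As $V(z_0,u_0)=0$,
$$\begin{aligned}(\eta_N^2-\eta^2)\sum_{n<M}\|u_n\|^2\le{}&-\Big(\sum_{n<M}Q(Az_n,u_n)+\vartheta c\,Q(Az_M,u_M)\Big)\\&+\vartheta c^2\sum_{n<M}\big(\|u_{n+1}-u_n\|^2-L^2\|PA^*u_n\|^2\big).\end{aligned}$$
By (20), replacing $u$ by $v$ in the first parenthesis changes it by at most $C\sqrt\varepsilon R^2$. After this replacement it is nonnegative, being a convex combination of the sums (18) for $k=M-1$ and $k=M$.

Assumption 1(ii) gives $\|r_{n+1}-r_n\|\le L\|PA^*r_n\|$. With (19), this implies
$$\|u_{n+1}-u_n\|\le L\|PA^*u_n\|+\|\varepsilon z_n\|+\varepsilon\|u_n\|.$$
So the last sum is also at most $C\sqrt\varepsilon R^2$, and $\sum_{n<M}\|u_n\|^2\le C\sqrt\varepsilon R^2$. Using (19) and (20) again,
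$$\sum_{n<M}\langle Br_n,r_n\rangle=\sum_{n<M}\|PA^*u_n-\varepsilon z_n\|_P^2\le C\sqrt\varepsilon\,R^2.$$
Choose $\varepsilon$ with $C\sqrt\varepsilon\le\kappa$. □

**THEOREM 5.** *Let Assumption 1 and (10) hold. There is $K=K(N,L,\eta,\tau)$ such that, if $K\|x_0-x^\dagger\|<\rho$, the iteration (7) has the following properties.*

(a) *For exact data, the iterates stay in $\mathcal B_\rho$ and converge to $x^\dagger$.*

(b) *For data satisfying (2) with $\delta>0$, the iterates stay in $\mathcal B_\rho$ up to the index $n_\delta$, which is finite. As $\delta\to0$, we have $n_\delta=O(\delta^{-2})$ and $x^\delta_{n_\delta}\to x^\dagger$.*

*Proof.* Put $e_n=x_n^\delta-x^\dagger$ and $2\kappa=s^2-\tau^{-2}>0$. For exact data set $\delta=0$ and $n_\delta=\infty$. Let $n<n_\delta$, $x_n^\delta\in\mathcal B_\rho$ and $u=F(x_n^\delta)-y$. By (8) and (2),
$$\begin{aligned}2\langle r_n,Ae_n\rangle&\ge2\langle r_n,u\rangle-2\eta\|r_n\|\|u\|\\&\ge\|r_n\|^2+\|u\|^2-\delta^2-2\eta\|r_n\|\|u\|\\&\ge s^2\|r_n\|^2-\delta^2\ \ge\ 2\kappa\|r_n\|^2.\end{aligned}$$
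We also have $\|r_n\|\le\frac{\tau}{\tau-1}\|e_n\|$. Sum (16) and apply Lemma 4. This gives a constant $K_0\ge1$, depending only on $N,L,\eta,\tau$, such that
$$\|e_M\|^2+\sum_{n=m}^{M-1}\|r_n\|^2\le K_0^2\|e_m\|^2,\qquad 0\le m\le M\le n_\delta,\tag{21}$$
as long as the iterates up to index $M$ lie in $\mathcal B_\rho$. If $M<n_\delta$, then
$$\|e_{M+1}\|\le\|e_M\|+\sqrt N\|r_M\|\le K_1\|e_0\|,\qquad K_1=\Big(1+\frac{\tau\sqrt N}{\tau-1}\Big)K_0.$$
With $K=K_1+1$, induction shows that the iterates stay in $\mathcal B_\rho$. Then (21) gives $n_\delta(\tau\delta)^2\le K_0^2\|e_0\|^2$ for $\delta>0$.

The rest adapts the argument of [7]. For exact data, (21) gives $\sum\|r_n\|^2<\infty$, so $Ae_n\to0$ by (12). The sequence $e_n$ is bounded and lies in $(\ker A)^\perp$, so it tends weakly to zero. Infinitely many $M$ satisfy $\|r_M\|=\min_{n\le M}\|r_n\|$. For such $M$ and $m<M$, (12) gives
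$$\|e_M\|_P^2=\langle P^{-1}e_m,e_M\rangle-\sum_{n=m}^{M-1}\langle r_n,Ae_M\rangle\le\langle P^{-1}e_m,e_M\rangle+2\sum_{n\ge m}\|r_n\|^2.\tag{22}$$
Letting $M\to\infty$ and then $m\to\infty$, we obtain $\liminf\|e_n\|=0$. By (21), $e_n\to0$.

Now take a sequence $\delta\to0$. Passing to subsequences, we may assume that $n_\delta\to\infty$ or that $n_\delta=m$ is constant. Each fixed iterate depends continuously on the data. In the first case (21) gives $\limsup\|x^\delta_{n_\delta}-x^\dagger\|\le K_0\|x_m-x^\dagger\|$ for every $m$, and (a) applies. In the second case (5) gives $F(x_m)=y$, so $x_m^\delta\to x_m=x^\dagger$. □

## 3. SHARPNESS OF THE THRESHOLDS

The two examples below are finite dimensional. To make them ill-posed, take the direct sum with a compact injective linear operator on $\ell^2$ of norm at most $L$, with zero data and zero initial guess in the new component. This changes neither the constants nor the iterates.

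The first example also satisfies, for every $\nu>0$, the source condition used in [4]:
$$x^\dagger-x_0=(A^*A)^\nu w.\tag{23}$$

**THEOREM 6.** *Let $\eta_N(L)\le\eta<1$ and $K>0$. There is a $C^\infty$ operator satisfying Assumption 1, with $K\|x_0-x^\dagger\|<\rho$, for which the iterates (7) with exact data stay in $\mathcal B_\rho$ and*
$$\inf_n\|x_n-x^\dagger\|>0,\qquad\inf_n\|F(x_n)-y\|>0.$$

*Proof.* Let $\lambda$ be a minimizer in (9), and put $\mu=q(\lambda)$ and $\sigma=\sqrt\lambda$. As in the proof of Lemma 1, $0<\mu<1$ and $0<\sigma<L$. Choose $\zeta\in\mathbb C$ with
$$|\zeta|=1,\qquad|1-\zeta|^2=\min\{4,\ L^2\mu^2/\lambda\},$$
and put $g=(1-\zeta)/\mu$. Since $\operatorname{Re}\frac1{1-\zeta}=\frac12$,
$$|1-1/g|^2=1-\mu+\frac{\mu^2}{|1-\zeta|^2}=\eta_N^2\le\eta^2.$$
By the choice of $\zeta$ and by (11),
$$\sigma|g|\le L,\qquad|s^2g-1|\le\eta.\tag{24}$$

Let $X=Y=\mathbb R\times\mathbb C$, regarded as a real space. Take $x_0=(1,1)$, $y=0$ and a finite $\rho>\max\{3,2K\}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1-\mu]$ and equals $1$ near $t=1$. For $\alpha\in(0,1)$ and $b>0$, to be fixed below, define
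$$\psi(z)=\big(1+|z-1|^2/b^2\big)^{-\alpha},$$
$$F(t,z)=\sigma\Big(t,\ gz+(1-g)\,\chi(t)^2\,\psi(z)\,(z-1)\Big).$$
Then $A=\sigma I$ and $F(0)=0$, so we take $x^\dagger=0$. The nonlinear term vanishes at $x_0$ and whenever $t\le1-\mu$. Therefore
$$x_n=\big((1-\mu)^n,\ \zeta^n\big).$$
These points lie in $\mathcal B_\rho$ and satisfy $\|x_n\|\ge1$ and $\|F(x_n)\|\ge\sigma|g|$.

It remains to verify Assumption 1(ii) and (13). Write
$$F'(t,z)(h,k)=\sigma(h,\ Dk+\xi h),\qquad\omega=\chi(t)^2\psi(z)\in[0,1].$$
On $\mathcal B_\rho$ we have $|z-1||\nabla\psi|\le2\alpha\psi$ and $|z-1|^2\psi\le b^{2\alpha}\rho^{2-2\alpha}$. Hence
$$\big\|D-\big((1-\omega)g+\omega\big)I\big\|\le2\alpha|1-g|\,\omega,\qquad |\xi|^2\le4|1-g|^2\|\chi'\|_\infty^2\,b^{2\alpha}\rho^{2-2\alpha}\,\omega.$$
Let $2d=\min\{L-\sigma,\ \eta-\eta^2\}$. Fix $\alpha$ with $2\alpha|1-g|\le d$, and then $b$ so small that $|\xi|\le\frac d2\sqrt\omega$.

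By (24), both $F'$ and $s^2\sigma^{-1}F'-I$ have the form $(h,k)\mapsto(\theta h,\ D_1k+\xi_1h)$ with
$$|\theta|\le\ell-d,\qquad\|D_1\|\le\ell-d\omega,\qquad|\xi_1|\le\tfrac d2\sqrt\omega,$$
where $\ell=L$ and $\ell=\eta$, respectively. Such an operator has norm at most $\ell$, because
$$\ell^2(h^2+|k|^2)-\theta^2h^2-|D_1k+\xi_1h|^2\ge\ell d\Big(\tfrac12h^2+\omega|k|^2-\sqrt\omega\,|h||k|\Big)\ge0.$$
This proves both conditions. □

**THEOREM 7.** *Let $N\ge1$, $0<L\le1$, $0<\eta<1$ and $\tau\le(1-\eta^2)^{-1/2}$. There is a $C^\infty$ operator satisfying Assumption 1 with $\rho=\infty$ such that, for every small $\delta>0$ and suitable data satisfying (2), no iterate of (7) satisfies (5).*

*Proof.* Let $X=\mathbb R$, $Y=\mathbb R^2$, $x_0=1$, $x^\dagger=0$ and $\sigma=sL$. Choose a smooth $\phi$ with $0\le\phi'\le\eta/s$, $\phi'(1)=0$, and $\phi(x)=\eta x/s$ for $x\le1/2$. Put $F(x)=\sigma(x,\phi(x))$. Then $Ah=\sigma(h,0)$ and $\|F'\|\le L$. Condition (13) holds because $\eta^4+s^4(\phi')^2\le\eta^2$.

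Take $y^\delta=\delta(\eta,-s)$, with $\bar x:=\delta\eta/\sigma\le1/2$. The iteration becomes
$$x_{n+1}^\delta-\bar x=(1-\sigma^2)^N(x_n^\delta-\bar x),$$
so $x_n^\delta>\bar x$ for all $n$. The first component of $r_n$ is therefore positive, and the second is at least $\delta\eta^2/s+\delta s=\delta/s$. Thus $\|r_n\|>\delta/s\ge\tau\delta$. □

The bracket in (9) equals $\max\{1-q+\lambda/L^2,\ (1-q/2)^2\}$. Hence $\eta_N$ is nonincreasing in $N$ and at least $1/2$. The choice $\lambda=L^2/4$ shows that $\eta_N\to1/2$.

For $L=1/2$ and $4\le N\le16$ we have $q^2\le16\lambda$. Minimizing $(1-\lambda)^N+4\lambda$ then gives
$$\eta_N^2=4-4\Big(1-\frac1N\Big)\Big(\frac4N\Big)^{1/(N-1)}.$$

| $N$ | 1 to 4 | 5 | 6 | 8 | 10 | 16 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\eta_N(1/2)$ | 1 | 0.987 | 0.962 | 0.911 | 0.865 | 0.762 | 1/2 |

Table 1. The threshold for (7) under the scaling of [4], rounded to three digits.

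**REMARK 8.** On small singular values, a step of (7) is about $p(0)$ times a Landweber step. Suppose that $p$ is replaced by any polynomial with $L^2p(0)>1$, and $q$ by $\lambda p(\lambda)$. For small $\lambda>0$ we then have $0<q(\lambda)<1$, and the bracket in (9) is less than $1$. The construction of Theorem 6 applies with $\eta^2$ equal to this bracket.

So a polynomial for which Theorem 5(a) holds for all $\eta<1$ must satisfy $p(0)\le L^{-2}$. For $L=1/2$, the order $N=4$ attains this bound. The factor $p(0)=2$ of [4] can therefore be doubled, but not raised further without restricting $\eta$.

## 4. COMPARISON WITH THE CLASSICAL ITERATION

We now assume that $F'$ is Lipschitz continuous, and we allow the admissible initial error to depend on its Lipschitz constant. This excludes the examples of Theorem 6. For $N=1$, part (ii) of the next theorem is close to the results of [10], whose combination of error and residual estimates we use.

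**THEOREM 9.** *Let Assumption 1 hold, let $F'$ have Lipschitz constant $\Lambda$ on $\mathcal B_\rho$, and let $N\ge1$. Conclusions* (a) *and* (b) *of Theorem 5 hold*

(i) *for the simplified iteration (7), if $\tau>(1-\eta^2)^{-1/2}$;*

(ii) *for the classical iteration (4), if $\eta<1/\sqrt2$ and $\tau$ is at least a constant $\tau_0(\eta)$;*

*provided $\|x_0-x^\dagger\|$ is below a positive bound depending only on $N,\eta,\tau,\Lambda,\rho$.*

*Proof.* (i) Take $\kappa$ as in the proof of Theorem 5, and reduce $\rho$ so that $3\sqrt N\Lambda\rho\le\kappa$. Then $\|r_{n+1}-(I-B)r_n\|\le\frac\kappa3\|r_n\|$ for iterates in the ball. Consequently,
$$\|r_{n+1}\|^2\le\|r_n\|^2-\langle Br_n,r_n\rangle+\kappa\|r_n\|^2.$$
Summation gives (17) with $C_\kappa=1$. The proof of Theorem 5 used $\eta<\eta_N$ only through (17).

(ii) Let $T=T_n$, $a=Ae_n$ and $u=F(x_n^\delta)-y$. By (11) and (13), $s^2u=a+k_1$ and $s^2Te_n=a+k_2$ with $\|k_i\|\le\eta\|a\|$. Hence
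$$2s^4\langle u,Te_n\rangle=\|a+k_1+k_2\|^2+\|a\|^2-\|k_1\|^2-\|k_2\|^2\ge(1-2\eta^2)\|a\|^2.$$
By (12) and $\|u-r_n\|\le\delta$, there are $\tau_0\ge2$ and $\gamma,C>0$, depending only on $\eta$, such that for $\tau\ge\tau_0$ and $n<n_\delta$,
$$\langle r_n,Te_n\rangle\ge\gamma\|r_n\|^2,\qquad\|Te_n\|\le C\|r_n\|.$$

The step $d_n=-p(T^*T)T^*r_n$ satisfies $\|d_n\|\le N\|T^*r_n\|$. Write $p(\lambda)=N-\lambda\tilde p(\lambda)$ with a polynomial $\tilde p$. Then
$$\langle d_n,e_n\rangle=-N\langle r_n,Te_n\rangle+\langle\tilde p(T^*T)T^*r_n,\ T^*Te_n\rangle.$$
Young's inequality gives $C_1=C_1(N,\eta)$ with
$$\|e_{n+1}\|^2\le\|e_n\|^2-\gamma\|r_n\|^2+C_1\|T^*r_n\|^2.$$

For the residual, we have
$$\|r_n+Td_n\|^2=\|(I-TT^*)^Nr_n\|^2\le\|r_n\|^2-\|T^*r_n\|^2,$$
and $\|r_{n+1}-r_n-Td_n\|\le\frac\Lambda2N^2\|T^*r_n\|^2$. If $4\Lambda N^2\|r_n\|\le1$, it follows that
$$\|r_{n+1}\|^2\le\|r_n\|^2-\tfrac12\|T^*r_n\|^2.\tag{25}$$
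Thus the smallness of the residual persists, and $\|e_n\|^2+2C_1\|r_n\|^2$ decreases by at least $\gamma\|r_n\|^2$ in each step.

For $n<n_\delta$ we have $\|r_n\|\le2\|e_n\|$ and $\|e_{n+1}\|\le(1+2N)\|e_n\|$. So for small $\|e_0\|$, induction keeps the iterates in $\mathcal B_\rho$ and yields (21).

The remainder of the proof of Theorem 5 now applies. By (13), $\ker T_n=\ker A$, so $e_n\perp\ker A$. In place of (22) we use
$$\|e_M\|^2=\langle e_m,e_M\rangle-\sum_{n=m}^{M-1}\langle p(T_nT_n^*)r_n,\ T_ne_M\rangle,$$
where $\|T_ne_M\|\le2\|r_M\|/(1-\eta)$ for exact data, by (12) and (13). □

The constant $1/\sqrt2$ cannot be increased. In the following example, the residual has a ridge between the initial guess and the solution on each of infinitely many scales. The classical iteration is held up in front of each ridge and drifts in a direction to which the data are almost insensitive.

**THEOREM 10.** *Let $1/\sqrt2<\eta<1$ and $0<L\le1$. There is an operator $F:\ell^2\to\ell^2$ with the following properties, where $x_0=0$.*

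(i) *$F'$ is Lipschitz continuous, $A$ is compact and injective, and Assumption 1(ii), (iii) hold with $\rho=\infty$.*

(ii) *There are points $x^\dagger$ arbitrarily close to $x_0$, satisfying (23) for all $0<\nu<1/2$, with the following property. For every $N\ge1$, the iterates (4) with exact data $y=F(x^\dagger)$ satisfy*
$$\|x_n-x^\dagger\|\ge c_0\sqrt n\;8^{-\sqrt{\log_2n}}\tag{26}$$
*for some $c_0>0$ and all sufficiently large $n$.*

*In particular, no stopping rule makes (4) a regularization method for these problems.*

*Proof. Step 1: a planar map.* Put $\ell=\eta/s$, so that $\ell>1$. Choose $\phi\in C^\infty(\mathbb R)$ with $|\phi'|\le\ell$ and
$$\phi=0\ \text{on }(-\infty,1],\qquad\phi'=-\ell\ \text{on }[2,3],\qquad\phi'=\ell\ \text{on }[4,\infty).$$
Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$. Take $b>0$ with $b\|\chi'\|_\infty\le\eta-\eta^2$. Define
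$$G(t,v)=\big(t,H(t,v)\big),\qquad H(t,v)=\phi(t)+s^{-2}\big(v-\eta^2b\,\chi(t)\sin(v/b)\big).$$
Then $G(0)=0$, $G'(0)=I$, $H_v\ge1$, and $G''$ is bounded. Moreover,
$$s^2G'-I=\begin{pmatrix}-\eta^2&0\\ s^2\phi'-\eta^2b\chi'\sin(v/b)&\ -\eta^2\chi\cos(v/b)\end{pmatrix}.$$
For $|t|\ge1$ this matrix has norm at most $(\eta^4+s^4\ell^2)^{1/2}=\eta$. For $|t|<1$ its norm is at most $\eta^2+b\|\chi'\|_\infty\le\eta$. In particular, $\|G'\|\le1/(1-\eta)$.

*Step 2: the operator.* Regard $\ell^2$ as the space of square summable sequences $(x^{(j)})_{j\ge1}$ in $\mathbb R^2$. Put
$$\varepsilon_j=2^{-\sqrt j},\qquad D_j=\operatorname{diag}(1,2^{-j}),\qquad\omega=(1-\eta)L,$$
$$F(x)^{(j)}=\omega\,\varepsilon_j^2\,G\big(D_jx^{(j)}/\varepsilon_j\big).$$
The derivative of the $j$th block is $\omega\varepsilon_jG'D_j$, of norm at most $L\varepsilon_j$. The second derivatives of the blocks are bounded uniformly in $j$. Hence $F$ is Fréchet differentiable with a Lipschitz derivative, and $\|F'\|\le L$. The operator $A=\operatorname{diag}(\omega\varepsilon_jD_j)$ is compact and injective, and Step 1 gives (13). This proves (i).

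*Step 3: the solution.* On $\Omega=[-2,3]\times[0,1]$ consider the vector field
$$\Phi(w)=R^{-1}G'(w)^*\big(G(R,0)-G(w)\big),\qquad w=(t,v).$$
As $R\to\infty$, it converges uniformly to $(1+\ell H_t,\ \ell H_v)$. The first component of this limit equals $1$ for $t\le-1$, and equals $1-\ell^2<0$ for $t\ge2$. We can therefore fix $R>0$ such that the components of $\Phi$ satisfy, on $\Omega$,
$$\Phi_1>0\ \text{ for }t\le-1,\qquad\Phi_1<0\ \text{ for }t\ge2,\qquad\Phi_2>1.\tag{27}$$

For an integer $J$, let the $j$th block of $x^\dagger$ be $(R\varepsilon_j,0)$ if $j\ge J$, and zero otherwise. Every positive power of $(\varepsilon_j)$ is summable. So $\|x^\dagger\|\to0$ as $J\to\infty$, and (23) holds for all $0<\nu<1/2$.

*Step 4: the iterates.* Fix $N$ and $J$. The iteration (4) acts on each block separately. For $j\ge J$, the points $w_n=(t_n,v_n)=D_jx_n^{(j)}/\varepsilon_j$ satisfy
$$w_0=0,\qquad w_{n+1}=w_n+h_jD_j^2\,\Phi^{(j)}(w_n),\qquad h_j=NR\,\omega^2\varepsilon_j^2,$$
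where
$$\Phi^{(j)}(w)=G'(w)^*\,\frac{p(TT^*)}{N}\,\frac{G(R,0)-G(w)}{R},\qquad T=\omega\varepsilon_jG'(w)D_j.$$
Since $p(0)=N$ and $\|T\|\le\varepsilon_j$, we have $\Phi^{(j)}\to\Phi$ uniformly on $\Omega$. Put $C=1+\max_\Omega|\Phi|$. For all large $j$, the field $\Phi^{(j)}$ satisfies (27) and $|\Phi^{(j)}|\le C$ on $\Omega$, and $Ch_j\le1$.

Take such a $j$ and suppose that $w_n\in\Omega$. Then $|t_{n+1}-t_n|\le1$, and the signs in (27) force $t_{n+1}\in[-2,3]$. Also,
$$h_j4^{-j}\le v_{n+1}-v_n\le4^{-j}.$$
By induction, $w_n\in\Omega$ and $v_n\ge nh_j4^{-j}$ for all $n\le4^j$.

Given a large $n$, choose $j$ with $4^{j-1}<n\le4^j$. The second coordinate of the $j$th block gives
$$\|x_n-x^\dagger\|\ge\varepsilon_j2^jv_n\ge NR\,\omega^2\varepsilon_j^3\,n\,2^{-j}\ge\tfrac12NR\,\omega^2\sqrt n\;8^{-\sqrt j}.$$
As $j\le\log_2n$, this proves (26).

No iterate equals $x^\dagger$, since the iteration would then be stationary. Together with (26), this gives $\inf_n\|x_n-x^\dagger\|>0$. The data $y^\delta=y$ satisfy (2) for every $\delta$, so no stopping rule gives convergence. □

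**REMARK 11.** By Theorem 9(i), the simplified iteration of any given order converges on these problems when $J$ is large. If $NL^2\le1$, it converges for every $J$ by Theorem 5.

Shorter steps do not help the classical iteration. Reducing $L$ only multiplies the operator by a constant, and Step 4 uses only that $p$ is continuous with $p(0)>0$. For the same reason, the example also defeats the Levenberg–Marquardt method with a fixed parameter $\alpha>0$, for which $p(\lambda)=1/(\lambda+\alpha)$.

The exponent $1/2$ in (26) is the largest possible for small initial residuals. Indeed, (25) does not use the cone condition. It implies $\sum\|x_{n+1}-x_n\|^2<\infty$, and hence $\|x_n-x_0\|=O(\sqrt n)$.

## 5. CONCLUSION

Under Assumption 1, the inequalities (10) describe exactly when the simplified homotopy perturbation iteration is guaranteed to regularize for initial errors up to a fixed fraction of $\rho$. With the scaling of [4], every $\eta<1$ is admissible up to order four, and not beyond.

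For Lipschitz derivatives and sufficiently small initial errors, the threshold for the frozen cone constant is $1$ for the simplified iteration and $1/\sqrt2$ for the classical one, at every order. Freezing the derivative, which was introduced to save work, thus solves some problems on which updating it leads to divergence. We have not decided whether the classical iteration converges at $\eta=1/\sqrt2$.
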